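\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ppre}{p^{\mathrm{pre}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\hat{\mathcal{R}}_m}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{A Short Proof of the Sampling Guarantee\\ for Learnable Chernoff Baselines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \textbf{Learnable Chernoff Baselines (LCBs)}, the inference-time alignment method of Madhow, Liang, Shroff, Liang and Wang. Their main theorem bounds the total-variation error of one sampling step by $2\delta(1-c)^{-2}e^{J^*+2\epsilon_0}$, under a coverage assumption at level $c$. We give a half-page proof, which splits into two cases according to the size of a normalizing constant. The proof needs no coverage assumption, removes the factor $(1-c)^{-2}$, and lowers the exponent. We also prove that training succeeds with high probability and that the per-step errors compose, so that no part of the end-to-end guarantee rests on the original lemmas.
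\end{abstract}

\section{Introduction}

Rejection sampling can steer a pretrained generative model using nothing but samples from it. It becomes much cheaper when its envelope is allowed to fail occasionally, and this raises two questions: (1) \textbf{How much error do the failures cause?} (2) \textbf{Must they be controlled at every state}, or only on average?

\citet{madhow2026} study these questions for KL-regularized reward maximization,
\begin{equation}\label{eq:objective}
p^*=\operatorname*{arg\,max}_{p}\ \E_{x_0\sim p}[r(x_0)]-\mathrm{KL}(p\,\|\,\ppre),
\end{equation}
where $\ppre$ generates $x_0$ through a Markov chain $x_T,\dots,x_0$. The solution tilts each transition by a soft-value function. Given estimates $\hat v_t$ of these functions, their sampler approximates the tilted transitions by rejection sampling with a learned, state-dependent envelope, the LCB. Table~\ref{tab:processes} lists the processes involved.

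\begin{table}[t]
\centering
\caption{The three processes used in this paper}
\label{tab:processes}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Process} & \textbf{Transition from $x_{t+1}$ to $x_t$}\\
\midrule
$\ppre$ (pretrained) & $\ppre_t(x_t\mid x_{t+1})$\\
$\hat p$ (target) & $\propto e^{\hat v_t(x_t)}\,\ppre_t(x_t\mid x_{t+1})$\\
$\hat q$ (sampler) & $\propto\min\{1,e^{\hat v_t(x_t)-B_{t+1}(x_{t+1})}\}\,\ppre_t(x_t\mid x_{t+1})$\\
\bottomrule
\end{tabular}
\end{table}

Their main result \citep[Theorem 4.6]{madhow2026} assumes \emph{worst-case coverage}: from every state, a proposal reaches or exceeds the envelope with probability at most $c<1$. It concludes that, when training succeeds,
\begin{equation}\label{eq:original}
\E_{x_{t+1}\sim\hat q_{t+1}}\big[d_{TV}\big(\hat q_t(\cdot\mid x_{t+1}),\hat p_t(\cdot\mid x_{t+1})\big)\big]\le\frac{2\delta}{(1-c)^2}\,e^{J_t^*+2\epsilon_0}.
\end{equation}
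Here $\delta$ is chosen by the user, $J_t^*$ is the optimum of the training objective $J_t$, and $\epsilon_0$ is a statistical slack.

\textbf{The main contribution} of this paper is a short proof of \eqref{eq:original}, in a stronger form that involves only averages over states.

\medskip
\noindent\textbf{Structure of the proof.}
The sampler accepts with probability $\min\{1,W\}$, for a weight $W>0$. If we ignore estimation error, the definitions of the LCB and of its objective value $J$ amount to
\[
\E[W^{\lambda}]=\delta,\qquad \E[W^{-\lambda}]=\delta e^{\lambda J}.
\]
The error at a state is at most the weight lost to clipping, divided by the normalizer $Z=\E[W\mid x_{t+1}]$. By the first identity, the lost weight has mean at most $\delta$. By the second, $Z<e^{-J}$ has probability at most $\delta$. The mean error is therefore at most $\delta e^{J}+\delta$.

\medskip
\noindent\textbf{A summary of results.}
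\begin{enumerate}[leftmargin=*]
\item Without any coverage assumption, we bound the left side of \eqref{eq:original} by
\[
2\delta\exp\Big(\tfrac{\hat\lambda}{\hat\lambda+1}(J_t^*+2\epsilon_0)\Big)\le 2\delta e^{J_t^*+2\epsilon_0},
\]
where $\hat\lambda$ is the learned Chernoff exponent (Theorem~\ref{thm:main}). Appendix~\ref{apdx:main} contains the entire proof.
\item We show that training succeeds with high probability for the original $\epsilon_0$, and also for a smaller one, without discretizing $\lambda$ (Proposition~\ref{prop:learning}).
\item We deduce the end-to-end and sub-Gaussian guarantees, again without coverage (Corollaries~\ref{cor:e2e} and~\ref{cor:subgaussian}).
\end{enumerate}

\noindent\textbf{Related work.}
The algorithm, the objective and the bound \eqref{eq:original} are due to \citet{madhow2026}, whose proof is the only earlier one we know. It passes through four lemmas (their D.5, D.6, D.7 and D.9). These bound the error by $\hat q(F)+\hat p(F)$, where $F$ is the set on which the envelope fails, and then treat each term with its own H\"older argument. Coverage is used to bound the acceptance probability in the denominator of $\hat q(F)$. Our proof has no such term and needs neither H\"older argument.

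Our first step, Lemma~\ref{lem:clip}, is known from the literature on approximate rejection sampling \citep{eikema2021,block2023,huang2025,shin2026}, and we include its one-line proof. What we add is the two-case inequality of Lemma~\ref{lem:two}, which connects that bound directly to the LCB objective. Appendix~\ref{apdx:related} gives detailed attributions.

\section{Preliminaries}

The pretrained model consists of Markov kernels $\ppre_t(\cdot\mid x_{t+1})$ on a space $\cX$, for $t=T,\dots,0$. We treat the initial distribution as a transition out of a dummy state $x_{T+1}=\bot$. The value estimates $\hat v_t:\cX\to[-B,B]$ are fixed. All functions and suprema below are assumed measurable, and $d_{TV}(P,Q)=\sup_A\,(P(A)-Q(A))$.

A \emph{baseline} is a real function $B_{t+1}$ of $x_{t+1}$. Within step $t$ we abbreviate $x=x_{t+1}$ and $y=x_t$, and set
\[
W:=e^{\hat v_t(y)-B_{t+1}(x)}.
\]
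The sampler draws $y\sim\ppre_t(\cdot\mid x)$ repeatedly, accepts each draw with probability $\min\{1,W\}$, and moves to the first accepted draw. We write $\hat q_t(\cdot\mid x)$ for the resulting kernel and $\hat q_{t+1}$ for the law of $x_{t+1}$ under the preceding steps.

Throughout, $\E$ averages over $x\sim\hat q_{t+1}$ and a single proposal $y\sim\ppre_t(\cdot\mid x)$, with the training data held fixed. With $Z(x):=\E[W\mid x]$, the target and sampler kernels are
\begin{equation}\label{eq:kernels}
\hat p_t(A\mid x)=\frac{\E[W\,1_A(y)\mid x]}{Z(x)},\qquad
\hat q_t(A\mid x)=\frac{\E[\min\{1,W\}\,1_A(y)\mid x]}{\E[\min\{1,W\}\mid x]}.
\end{equation}
The baseline cancels from the first ratio. The quantity to be bounded is the mean of
\[
D_t(x):=d_{TV}\big(\hat p_t(\cdot\mid x),\hat q_t(\cdot\mid x)\big).
\]

\section{Warm up: Clipping at a Single State}

The two kernels in \eqref{eq:kernels} differ only in that $\hat q_t$ discards the part of $W$ above $1$. The error is at most the fraction of weight discarded.

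\begin{lemma}[Clipping error]\label{lem:clip}
For every baseline and every state $x$,
\[
D_t(x)\le\frac{\E[(W-1)_+\mid x]}{Z(x)}.
\]
\end{lemma}

To average this bound over $x$, we must deal with the states at which $Z(x)$ is small. At those states we will simply use $D_t(x)\le1$.

\section{Sampling with Baseline Functions}

\subsection{A two-sided moment bound}

A small normalizer forces a large negative moment of $W$. Splitting at a threshold $z$ therefore gives a bound that is linear in two moments, and so can be averaged over any distribution of states.

\begin{lemma}[Two-case bound]\label{lem:two}
For every baseline, every state $x$, and all $\lambda\ge1$ and $z>0$,
\[
D_t(x)\le z^{-1}\,\E[W^{\lambda}\mid x]+z^{\lambda}\,\E[W^{-\lambda}\mid x].
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{apdx:main}.

\subsection{Learning the baseline}

We recall the construction of \citet{madhow2026}. Fix $\delta,\eta\in(0,1)$, a ceiling $\Lambda>2$, and a nonempty class $H$ of functions of $x$. As in their Lemma F.1, the members of $H$ take values in $[-B,B]$. For $b\in H$, let $M_b(\lambda):=\E[e^{\lambda(\hat v_t(y)-b(x))}]$, and define the Chernoff threshold and the objective by
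\begin{equation}\label{eq:defs}
\tau_{\lambda,b}:=\frac1\lambda\log\frac{M_b(\lambda)}{\delta},\qquad
J_t(\lambda,b):=\frac1\lambda\log\frac{M_b(\lambda)M_b(-\lambda)}{\delta^2}.
\end{equation}
Since $M_b(\lambda)M_b(-\lambda)\ge1$ by Jensen's inequality, $J_t\ge0$. Let $J_t^*$ be its infimum over $(2,\Lambda)\times H$.

Given $m$ independent copies $(x^i,y^i)$ of $(x,y)$, we obtain $\hat M_b$, $\hat\tau_{\lambda,b}$ and $\hat J_t$ by replacing $\E$ with the sample mean $\hat\E$. Let $(\hat\lambda,\hat b)$ minimize $\hat J_t$ over $(2,\Lambda)\times H$. The \textbf{LCB} is the baseline
\begin{equation}\label{eq:lcb}
B_{t+1}:=\hat b+\hat\tau_{\hat\lambda,\hat b}+\epsilon_0,\qquad
\epsilon_0:=4e^{4B\Lambda}\Big(\Rad(H)+\sqrt{\tfrac{\log(4\Lambda m/\eta)}{2m}}\Big)+\frac{16B}{m}.
\end{equation}
Here $\Rad(\mathcal F):=\E_\xi\sup_{f\in\mathcal F}\frac1m\sum_i\xi_if(x^i,y^i)$ is the empirical Rademacher complexity, with independent uniform signs $\xi_i$. The \textbf{good training event} is
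\[
\mathcal G_t:=\Big\{J_t(\hat\lambda,\hat b)\le J_t^*+2\epsilon_0\quad\text{and}\quad|\hat\tau_{\hat\lambda,\hat b}-\tau_{\hat\lambda,\hat b}|\le\epsilon_0\Big\}.
\]
The bound \eqref{eq:original} is a deterministic statement on this event. The next result, proved in Appendix~\ref{apdx:learning}, is needed only to know that the event is likely.

\begin{proposition}[Training succeeds]\label{prop:learning}
The event $\mathcal G_t$ has probability at least $1-\eta$. This remains true if $\epsilon_0$ is reduced to
$\epsilon_1:=4e^{4B\Lambda}\big(\Rad(H)+\sqrt{\log(8/\eta)/(2m)}\big)$.
\end{proposition}

\subsection{Guarantees for LCBs}

For the LCB, the two moments in Lemma~\ref{lem:two} can be read off from \eqref{eq:defs}. Choosing $z$ to balance them gives the main theorem.

\begin{theorem}\label{thm:main}
On $\mathcal G_t$, sampling with the LCB \eqref{eq:lcb} gives
\[
\E_{x\sim\hat q_{t+1}}\big[d_{TV}\big(\hat q_t(\cdot\mid x),\hat p_t(\cdot\mid x)\big)\big]
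\le2\delta\exp\Big(\frac{\hat\lambda}{\hat\lambda+1}\,(J_t^*+2\epsilon_0)\Big)
\le2\delta\,e^{J_t^*+2\epsilon_0}.
\]
In particular, \eqref{eq:original} holds for every $c\in(0,1)$.
\end{theorem}

\paragraph{End-to-end sampling guarantee.}
Train the baselines in the order $t=T,\dots,0$, as in the two-pass procedure of \citet{madhow2026}. Step $t$ uses $m$ fresh pairs, generated with the baselines already trained, and takes $H=\{0\}$ when $t=T$. Its slack $\epsilon_0^{(t)}$ is given by \eqref{eq:lcb} with $\eta/(T+1)$ in place of $\eta$.

\begin{corollary}\label{cor:e2e}
With probability at least $1-\eta$ over training,
\[
d_{TV}\big(\hat q(x_0),\hat p(x_0)\big)\le d_{TV}\big(\hat q(x_T,\dots,x_0),\hat p(x_T,\dots,x_0)\big)\le2\delta\sum_{t=0}^{T}e^{J_t^*+2\epsilon_0^{(t)}}.
\]
\end{corollary}

\subsection{Example: sub-Gaussian values}

The witness that \citet[Corollary 4.7]{madhow2026} use to bound $J_t^*$ applies unchanged.

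\begin{corollary}\label{cor:subgaussian}
Suppose that $b^*(x):=\E[\hat v_t(y)\mid x]$ belongs to $H$, and that $\E[e^{\theta(\hat v_t(y)-b^*(x))}\mid x]\le e^{\theta^2\sigma_t^2/2}$ for all $x$ and all $\theta\in\R$. If $\lambda^*:=\sqrt{2\log(1/\delta)}/\sigma_t$ lies in $[2,\Lambda]$, then on $\mathcal G_t$,
\[
\E[D_t(x)]\le2\delta\,e^{2\sigma_t\sqrt{2\log(1/\delta)}+2\epsilon_0}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{apdx:corollaries}.

\section{Conclusion}

The two moments in the LCB objective have separate roles: the positive moment limits the clipped weight, and the negative moment makes small normalizers rare. Together they give the sampling guarantee, with no condition on individual states. Our analysis concerns the distance from $\hat q$ to $\hat p$. The distance from $\hat p$ to the solution of \eqref{eq:objective} depends on the quality of the value estimates, which we have not revisited.

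\appendix

\section{Proof of the main theorem}\label{apdx:main}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The denominator of $\hat q_t$ in \eqref{eq:kernels} is at most $Z(x)$. Hence, for every event $A$,
\[
\hat p_t(A\mid x)-\hat q_t(A\mid x)\le\frac{\E[(W-\min\{1,W\})\,1_A(y)\mid x]}{Z(x)}\le\frac{\E[(W-1)_+\mid x]}{Z(x)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
If $Z(x)\ge z$, then Lemma~\ref{lem:clip} and $(W-1)_+\le W^\lambda$ give $D_t(x)\le z^{-1}\E[W^\lambda\mid x]$. If $Z(x)<z$, then Jensen's inequality gives $D_t(x)\le1<z^\lambda Z(x)^{-\lambda}\le z^\lambda\,\E[W^{-\lambda}\mid x]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\hat\lambda$, $J=J_t(\hat\lambda,\hat b)$ and $\rho=\lambda/(\lambda+1)$. On $\mathcal G_t$, the LCB equals $\hat b+\tau_{\lambda,\hat b}+u$ for a constant $u\ge0$. By \eqref{eq:defs},
\[
\E[W^\lambda]=\delta e^{-\lambda u},\qquad\E[W^{-\lambda}]=\delta e^{\lambda(J+u)}.
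\]
Average Lemma~\ref{lem:two} over $x$, with $z=e^{-u-\rho J}$. Since $\lambda(1-\rho)=\rho$,
\[
\E[D_t(x)]\le\delta e^{\rho J-(\lambda-1)u}+\delta e^{\lambda(1-\rho)J}\le2\delta e^{\rho J}.
\]
Both claimed inequalities follow from $0\le J\le J_t^*+2\epsilon_0$.
\end{proof}

\section{Proofs for training and composition}

\subsection{Uniform convergence (Proposition~\ref{prop:learning})}\label{apdx:learning}

We use two textbook results.

\begin{fact}[{\citealp[Theorem 3.3]{mohri2018}}, after rescaling]\label{fact:gen}
Let the functions in a class $G$ take values in a common interval of length $L$. With probability at least $1-\gamma$ over $m$ i.i.d.\ samples, every $g\in G$ satisfies
\[
\E[g]-\hat\E[g]\le2\Rad(G)+3L\sqrt{\log(2/\gamma)/(2m)}.
\]
\end{fact}

\begin{fact}[Contraction; {\citealp[Lemma 5.7]{mohri2018}}]\label{fact:contraction}
If $\phi$ is $\ell$-Lipschitz on an interval containing the values of all functions in a class $S$, then $\Rad(\phi\circ S)\le\ell\,\Rad(S)$.
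\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:learning}]
Put $K=e^{2B\Lambda}$ and $\kappa=\sqrt{\log(8/\eta)/(2m)}$, so that $\epsilon_1=4K^2(\Rad(H)+\kappa)$. We have $\kappa\ge1/\sqrt m$ because $\log8>2$, and $\epsilon_1\le\epsilon_0$ because $4\Lambda m\ge8$.

Let $S$ be either the class $\{\hat v_t(y)-b(x):b\in H\}$ or its negative. Its members are bounded in absolute value by $2B$. Also $\Rad(S)=\Rad(H)$, since $\Rad$ is unchanged by negating a class or adding a fixed function. Consider the class $G$ of functions
\[
\frac{e^{\lambda s}-1}{\lambda}=\sum_{k\ge1}\frac{\lambda^{k-1}}{k!}\,s^k,\qquad s\in S,\quad\lambda\in(2,\Lambda).
\]
They take values in $[-\frac12,\frac{K-1}2]$, an interval of length $K/2$.

\textbf{Complexity of $G$.} Let $U_k=\sup_{s\in S}\frac1m\sum_i\xi_i\,s(x^i,y^i)^k$, and let $V_k\le U_k$ be the same average for one fixed $s\in S$. Then $(U_k)_+\le U_k+(-V_k)_+$. Over the signs, $V_k$ is symmetric with variance at most $(2B)^{2k}/m$. Applying Fact~\ref{fact:contraction} to the $k$th power therefore gives
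\[
\E_\xi(U_k)_+\le k(2B)^{k-1}\Rad(H)+\frac{(2B)^k}{2\sqrt m}.
\]
Taking the supremum term by term in the series, and using $\Lambda>2$,
\[
\Rad(G)\le\sum_{k\ge1}\frac{\Lambda^{k-1}}{k!}\,\E_\xi(U_k)_+\le K\Rad(H)+\frac{K}{2\Lambda\sqrt m}\le K\Big(\Rad(H)+\frac\kappa4\Big).
\]

\textbf{Deviation of the moments.} Apply Fact~\ref{fact:gen} with $\gamma=\eta/4$ to $G$ and to $-G$, for both choices of $S$. With probability at least $1-\eta$, for all $(\lambda,b)\in(2,\Lambda)\times H$ and both signs,
\[
\frac1\lambda\big|M_b(\pm\lambda)-\hat M_b(\pm\lambda)\big|\le2K\Big(\Rad(H)+\frac\kappa4\Big)+\frac{3K\kappa}2=\frac{\epsilon_1}{2K}.
\]
All these moments lie in $[1/K,\infty)$, where the logarithm is $K$-Lipschitz. By \eqref{eq:defs}, it follows that $|\hat\tau_{\lambda,b}-\tau_{\lambda,b}|\le\epsilon_1/2$ and $|\hat J_t-J_t|\le\epsilon_1$ uniformly. Finally, for every $(\lambda,b)$,
\[
J_t(\hat\lambda,\hat b)\le\hat J_t(\hat\lambda,\hat b)+\epsilon_1\le\hat J_t(\lambda,b)+\epsilon_1\le J_t(\lambda,b)+2\epsilon_1.\qedhere
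\]
\end{proof}

\subsection{Proofs of the corollaries}\label{apdx:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:e2e}]
Conditionally on the earlier rounds of training, the pairs used at step $t$ are i.i.d.\ with the required law. By Proposition~\ref{prop:learning} and a union bound, all $T+1$ events $\mathcal G_t$ hold with probability at least $1-\eta$. Fix such an outcome.

Let $\nu_t$ be the trajectory law that uses the kernel $\hat q_j$ for $j\ge t$ and $\hat p_j$ for $j<t$, so that $\nu_0=\hat q$ and $\nu_{T+1}=\hat p$. The laws $\nu_t$ and $\nu_{t+1}$ differ only in the kernel at step $t$, and under both $x_{t+1}\sim\hat q_{t+1}$. Hence $d_{TV}(\nu_t,\nu_{t+1})\le\E[D_t(x)]$. Summing over $t$ and applying Theorem~\ref{thm:main} bounds the distance between the trajectory laws. Passing to the marginal of $x_0$ cannot increase it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgaussian}]
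For $\lambda\in(2,\Lambda)$ we have $J_t^*\le J_t(\lambda,b^*)\le\lambda\sigma_t^2+\frac2\lambda\log\frac1\delta$. Letting $\lambda\to\lambda^*$ gives $J_t^*\le2\sigma_t\sqrt{2\log(1/\delta)}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Related works}\label{apdx:related}

For a single proposal and target, \citet{eikema2021} bound the error of clipped rejection sampling by the target's mass on the set where the envelope fails. That bound would serve equally well in Lemma~\ref{lem:two}. \citet{block2023} analyze approximate rejection sampling under $f$-divergence constraints, and \citet[Appendix D]{huang2025} build on their work to treat the clipped rule through the $\mathcal E_M$-divergence. Lemma~\ref{lem:clip}, in the form used here, is part of Lemma 1 of \citet{shin2026}. Setting aside the event that a denominator is small is a familiar way to control a ratio, for example in self-normalized importance sampling \citep{chatterjee2018}.

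\citet[Appendix I]{madhow2026} allow coverage to fail on a $\zeta$ fraction of states, at an additive cost of $\zeta$. Markov's inequality always permits $\zeta=\delta/c$, so taking $c=1/2$ in their extension would also remove the assumption, with the bound $10\delta e^{J_t^*+2\epsilon_0}$. That route keeps all of the original proof and adds to it.

The outline of Proposition~\ref{prop:learning}, namely contraction followed by the Lipschitz property of the logarithm, follows \citet[Lemma F.1]{madhow2026}. It appears for a fixed tilt in \citet{aminian2024}. In our version the power series replaces the grid over $\lambda$, the union bound over that grid, and the derivative estimate between grid points. The step-by-step replacement in Corollary~\ref{cor:e2e} is the standard hybrid argument and corresponds to Lemma D.4 of \citet{madhow2026}.

\end{document}
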